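\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\renewenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill\qed\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RO}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Dec}{\mathsf{Dec}}

\begin{document}

\title{Hash Modes Faster than Trees: a Constant Number of Rounds of Calls
for Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Atighehchi showed that a tree mode can hash $l$ blocks with
$\lceil l/2\rceil$ processors in $\lceil\log_{d+1}(l/2)\rceil+2$ units of
time, where a block is $d$ times as long as a digest and only the calls to the
underlying function are counted. No tree avoids the logarithm. We remove it by
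replacing the top of the tree with two layers of calls whose inputs are symbols
of error-correcting codes. For every $\varepsilon>0$, every large enough digest
size $n$ and $2n^{3+\varepsilon}\le l\le 2^{n/2}$, an explicit mode hashes $l$
blocks with $\lceil l/2\rceil$ processors in $2+c$ units of time, where $c$ is
bounded in terms of $\varepsilon$ alone. With $P$ processors,
$n^{3+\varepsilon}\le P\le\min(l,2^{n/2})$, the time is $\lceil l/P\rceil+c$.
The coding, which this measure does not count, takes $Pn(\log P)^{O(1)}$ bit
operations. A simpler mode for $n=256$ runs in $\lceil l/P\rceil+21$ units of
time whenever $2^{22}\le P\le\min(l,2^{128})$. If the inner function is a
random oracle, both modes are indifferentiable from a random oracle on
$l$-block messages up to the birthday bound, with a polynomial-time simulator.
\end{abstract}

\section{Introduction}

We study how fast a long message can be hashed by many processors that share an
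inner hash function $f$. The digests of $f$ have $n$ bits, its blocks have $dn$
bits, and each block costs one call to an underlying function, which is our
unit of time. Atighehchi and Rolland~\cite{AR17} optimized the trees whose
leaves all lie at the same depth, and trees for SHA-3 were examined
in~\cite{At16b,AB17}. By applying kangaroo hopping~\cite{Sakura} at every node,
Atighehchi~\cite[Theorems 5 and 7]{At16} obtained for $l$ blocks the running
times
\[
 \lceil\log_{d+1}(l/2)\rceil+2
 \qquad\text{and}\qquad
 \lceil l/P\rceil+\lceil\log_{d+1}P\rceil ,
\]
with $\lceil l/2\rceil$ and $P$ processors respectively. Little more can be
expected from a better topology, since every tree needs $\log_{d+1}l+1$ units
of time.

Outside the class of trees, a constant number of rounds is known to be possible
at a price. Bellare and Micciancio~\cite{BM97} need a computational assumption
on a group. Maurer and Tessaro~\cite{MT07} obtain indifferentiability in two
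rounds. Haitner, Ishai, Omri and Shaltiel~\cite{HIOS15} obtain collision
resistance and a relaxed form of indifferentiability in one round. These two
works rest on unbalanced expanders or list-recoverable codes, and their
explicit constructions make a polynomial, rather than linear, number of calls.
With $\lceil l/2\rceil$ processors, their running time is therefore not
constant. A random code would give a linear number of calls, but not an
efficient mode.

This paper gives an explicit mode having both a constant number of rounds and a
linear number of calls. To our knowledge, it is the first such mode whose
security requires nothing but an ideal inner function. We keep the cost
measure, the number of processors and the security notion of~\cite{At16}. Our
results, for $P\le\min(l,2^{n/2})$, are as follows:
\begin{itemize}
 \item We first place one layer in the style of~\cite{MT07,HIOS15} on top of a
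 forest of the trees of~\cite{At16} (Theorem~\ref{thm:one}). For $n=256$ and
 $P\ge2^{22}$, this combination of known tools already replaces the term
 $\lceil\log_{d+1}P\rceil$ by at most $21$. In general it leaves a term that is
 at least logarithmic in $n$ when $P$ is polynomial in $n$.
 \item Our main result (Theorem~\ref{thm:main}) replaces this term by a
 constant, bounded independently of $n$, $d$, $l$ and $P$, when
 $P\ge n^{3+\varepsilon}$ and $n$ is large enough. In particular, the running
 time with $\lceil l/2\rceil$ processors becomes constant. The new ingredient
 is a layer of constant rate which shortens its input polynomially and can be
 efficiently inverted from the queries of the adversary.
 \item We bound the cost of the operations performed between the calls
 (Theorem~\ref{thm:cost}), and we check that the remaining term $l/P$ is
 necessary, up to a factor $1-4/(dn)$ and one unit of time, for security
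 against computationally unbounded adversaries (Theorem~\ref{thm:lower}).
\end{itemize}
The main result is asymptotic, its constant is large, and it says nothing about
$P\le n^3$. We make no claim about the speed of implementations. Our modes also
give up the short authentication paths of a tree; for the verification of such
openings, trees are optimal~\cite{CKMMP26}.

Section~\ref{sec:back} fixes the model and the security notion.
Section~\ref{sec:modes} describes the modes and contains the proofs.

\section{Terminology and background}\label{sec:back}

A \emph{word} is a string of $n$ bits, and a \emph{block} is a string of
$N_b=dn$ bits, where $d$ is a positive integer. We write $\langle j\rangle$ for
the word representing an integer $j<2^n$, and we identify words with elements
of $\F_{2^n}$. A mode is specified for given $l$ and $P$, and we always assume
$P\le\min(l,2^{n/2})$. It is \emph{explicit} if it can be set up and evaluated
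deterministically in time polynomial in the bit length of the message.

We use standard algorithms for finite fields of characteristic
two~\cite{GG13,Sho90}. Irreducible polynomials of a given degree and roots of
polynomials can be found in deterministic polynomial time. Multiplication,
division and multipoint evaluation of polynomials take quasi-linear time.

\subsection{Computation model}

The model is that of~\cite[Section 2]{At16}. The processors share a memory
containing the message. Evaluating $f$ on $k$ bits takes
$\max(1,\lceil k/N_b\rceil)$ units of time, the blocks being absorbed one after
the other, and nothing else is counted. Four types of inputs are distinguished
by a prefix whose processing is precomputed. We denote by $f_0,f_1,f_2,f_3$ the
four resulting functions.

In a tree mode, each word of an input is either a piece of the message or a
digest. The first unit of time reads one block, and each further one joins a
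hash state with at most $d$ digests. After $t$ units, a state thus depends on
at most $(d+1)^{t-1}N_b$ message bits. This is the lower bound
$\log_{d+1}l+1$ mentioned above.

\subsection{Soundness of a mode}

As in~\cite{BDPV14}, on which~\cite{At16} relies, security means
indifferentiability~\cite{MRH04} when $f$ is a random oracle, so that
$f_0,\dots,f_3$ are independent random functions. A computationally unbounded
distinguisher makes \emph{message queries} and queries to the $f_i$. In the real
world, they are answered by the mode and by the $f_i$. In the ideal world, they
are answered by a random function $\RO:\{0,1\}^{lN_b}\to\{0,1\}^n$ and by a
simulator, which has access to $\RO$ but does not see the message queries.

The \emph{cost} of a query to $f_i$ is its length in words, rounded up, and is
at least $1$. A message query costs as much as the calls that the mode makes
for it. We call a mode \emph{sound} if it has a polynomial-time simulator for
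which every distinguisher of total cost at most $q$ has advantage at most
$8q^2/2^n$. We may assume $1\le q\le2^{n/2}$ throughout. To support $k$ message
lengths, one gives each of them its own prefixes; by a hybrid argument, the
bound is multiplied by at most $k$.

\section{Modes having coded layers above a forest}\label{sec:modes}

Both of our modes compute the digest of a message $M$ as
\begin{equation}\label{eq:mode}
 f_3(\sigma(M)),\qquad\text{where }\sigma(M)=S(G(F(M))).
\end{equation}
Here $F$ is a forest built on $f_0$, the map $G$ makes parallel calls to $f_1$,
and $S$ makes parallel calls to $f_2$. We begin with the case where $G$ does
nothing, but we prove soundness in a form that also serves for the second mode.

In the proofs, the \emph{table} $\T$ is the ordered list of the distinct
queries made so far to $f_0,f_1,f_2$, with their answers. An argument of $F$,
$G$ or $S$ is \emph{complete} if all the calls made on it by this map are in
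the table. We repeatedly use the following fact: given the history of an
algorithm querying $f_0,f_1,f_2$, the values outside its table are independent
and uniform.

\subsection{Case of one coded layer}

\head{The forest $F$.} This is the construction of~\cite{At16}, stopped early.
Let $B\ge1$ be an integer and $p=\lceil P/B\rceil$.
\begin{itemize}
 \item Each processor starts an evaluation of $f_0$ on its own chunk of
 $\lfloor l/P\rfloor$ or $\lceil l/P\rceil$ blocks.
 \item The processors form $p$ groups of size at most $B$, and are numbered
 from $0$ in each group. At step $i=1,\dots,\lceil\log_{d+1}B\rceil$, a
 processor whose number $k$ is a multiple of $(d+1)^i$ appends to its input the
 digests of those processors $k+j(d+1)^{i-1}$, $1\le j\le d$, that exist. These
 digests fit in one block.
 \item The string $F(M)\in\{0,1\}^{pn}$ consists of the $p$ roots.
\end{itemize}
This takes at most $\lceil l/P\rceil+\lceil\log_{d+1}B\rceil$ units of time.

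\head{The layer $S$.} Let $\beta=\lfloor\log_2P\rfloor$, $U=2^\beta$ and
$\K=\F_U$. Take integers $s\ge1$ and $\Delta\ge2$ and a power of two $H\ge2$
such that
\begin{equation}\label{eq:pv}
 H^s>2^{n/2+2}/U\qquad\text{and}\qquad 4s(H-1)\Delta\le U .
\end{equation}
Fix an irreducible $I\in\K[Y]$ of degree $\Delta$. A string
$z\in\{0,1\}^{\Delta\beta}$ is read as a polynomial $Z\in\K[Y]$ of degree less
than $\Delta$. With $Z_i=Z^{H^i}\bmod I$, we set
\[
 S(z)=\bigoplus_{y\in\K}f_2\bigl(y,Z_0(y),\dots,Z_{s-1}(y)\bigr).
\]
The $U\le P$ inputs are the symbols of a Parvaresh--Vardy codeword~\cite{PV05},
and each has $(s+1)\beta$ bits. We call $z$ \emph{active} if at least $U/2$ of
its inputs are in the table. Summing the images of the symbols of a codeword is
the method of~\cite{HIOS15}, as is the idea of examining a string at the moment
it becomes active. The next lemma is due to Guruswami, Umans and
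Vadhan~\cite{GUV09}; we repeat their argument with our parameters.

\begin{lemma}\label{lem:pv}
If $|\T|\le2^{n/2}$, then at most $4|\T|/U$ strings $z$ are active, and they
can be listed in polynomial time.
\end{lemma}

\begin{proof}
Let $K=\lfloor4|\T|/U\rfloor+1$, so that $K\le H^s$. For $k<K$, let
$k_0,\dots,k_{s-1}$ be the digits of $k$ in base $H$. Since $KU/4>|\T|$, linear
algebra gives a nonzero polynomial
\[
 W=\sum_{k<K}W_k(Y)\,X_0^{k_0}\cdots X_{s-1}^{k_{s-1}},\qquad \deg W_k<U/4,
\]
which vanishes on all the elements of $\K^{s+1}$ queried to $f_2$. As $I$ has
no root in $\K$, we can divide $W$ by a power of $I$ and assume that $I$ does
not divide all the $W_k$. If $z$ is active, then $W(Y,Z_0,\dots,Z_{s-1})$ has
at least $U/2$ roots and degree less than $U/4+s(H-1)\Delta\le U/2$, so it is
zero. Reducing modulo $I$, we see that $Z$ is a root of
$\sum_k(W_k\bmod I)X^k$. This is a nonzero polynomial of degree at most $K-1$
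over the field $\K[Y]/(I)$. It remains to compute its roots and test them.
\end{proof}

\head{What is required of $G$.} Let
$G:\{0,1\}^{pn}\to\{0,1\}^{\Delta\beta}$ be computed in polynomial time with
calls to $f_1$. Consider a deterministic algorithm which makes at most
$q\le2^{n/2}$ queries to $f_0,f_1,f_2$ and, at moments of its choice,
\emph{announces} at most $4q/U$ strings $z$. We say that $G$ is
\emph{recoverable} if there is a deterministic polynomial-time procedure $\Inv$,
reading only its argument and the current table, such that for every such
algorithm the following hold except with probability $3q^2/2^n$:
\begin{itemize}
 \item[(G1)] $G$ is injective on the strings that are complete at the end.
 \item[(G2)] If $x$ is complete at the end and $G(x)$ has been announced, then,
 from this announcement on, $x$ is complete and $\Inv(G(x))=x$.
\end{itemize}

\begin{lemma}\label{lem:sound}
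If \eqref{eq:pv} holds, $p\le U/4$ and $G$ is recoverable, then the
mode~\eqref{eq:mode} is sound.
\end{lemma}

\begin{proof}
We follow the approach by preimage awareness of~\cite{DRS09}. We may assume
that the distinguisher is deterministic and never repeats a query. A query to
$f_3$ on one word is called a \emph{request}. Other queries to $f_3$ are
unrelated to the mode; they get random answers and are ignored below.

\smallskip\noindent\emph{The simulator.} It answers $f_0,f_1,f_2$ at random and
keeps their table. On a request $\rho$, it tries the following steps:
\begin{enumerate}
 \item Among the active strings, take the first complete $z$ with $S(z)=\rho$.
 \item \emph{Select} the string $x=\Inv(z)$.
 \item Descend the forest from the roots $x$, replacing each digest by its first
 preimage under $f_0$ in the table, and collect a message $M$.
 \item Check from the table alone that $\sigma(M)=\rho$.
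\end{enumerate}
If all the steps succeed, we say that $M$ is \emph{extracted}, and the answer is
$\RO(M)$. Otherwise the answer is a fresh random word.

\smallskip\noindent\emph{Comparison of the two worlds.} The functions
$f_0,f_1,f_2$ have the same distribution in both worlds; fix them. The
\emph{view} is the sequence of answers to the message queries and the requests.
It determines all the queries, and hence the outcomes of the four steps. Call
it \emph{regular} if
\begin{itemize}
 \item[(R1)] distinct message queries $M$ have distinct values $\sigma(M)$;
 \item[(R2)] whenever $M$ is a message query and $\sigma(M)$ is a request, in
 either order, $M$ is extracted at this request.
\end{itemize}
Each answer in a view is read from one of a family of independent uniform
words. In the real world, two queries read the same word exactly when they have
the same input to $f_3$. In the ideal world, they do so exactly when one is a
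message query $M$ and the other is a request at which $M$ is extracted. For a
regular view these two relations coincide, so the view has the same probability
in both worlds. The advantage is therefore at most the probability, in the
ideal world and over random $f_0,f_1,f_2$, that the view is not regular.

\smallskip\noindent\emph{Bad events.} In the ideal world, fix now $\RO$ and the
words used to answer $f_3$, and let $f_0,f_1,f_2$ be random. When the
distinguisher stops, extend the run by evaluating $\sigma$ on each of its
message queries. Announce every string $z$ as soon as it becomes active. We
obtain a deterministic algorithm of cost at most $q$ with, by
Lemma~\ref{lem:pv}, at most $4q/U\le q$ announcements. Number the active
strings in order of activation, breaking ties lexicographically. When $z$
becomes active, exactly $U/2$ of its inputs are missing from the table. We
exclude four events.
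\begin{itemize}
 \item[(A1)] \emph{Two distinct announced strings have the same image under
 $S$.} They share fewer than $\Delta\le U/4$ inputs. So when the later one
 becomes active, it has a missing input that is not an input of the other. Each
 pair of numbers contributes at most $2^{-n}$, for a total of at most
 $q^2/2^{n+1}$.
 \item[(A2)] \emph{For an announced $z$, the word $S(z)$ is requested while $z$
 is not complete.} Fix the number of $z$ and that of the request. At the later
 of the activation and the request, both are known, and the event requires that
 an input of $z$ is still missing. The total is at most $q^2/2^n$.
 \item[(A3)] \emph{Property (G1) or (G2) fails.} This has probability at most
 $3q^2/2^n$.
 \item[(A4)] \emph{A new answer of $f_0$ equals an earlier answer of $f_0$, one
 of the consecutive words of an earlier input of $f_0$, or a word of a string
 selected earlier.} Distinct requests use distinct active strings in Step~1, so
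 the selected strings contain at most $4qp/U\le q$ words. The total is at most
 $3q^2/2^n$.
\end{itemize}
These bounds sum to less than $8q^2/2^n$. Suppose that none of the events
occurs. At the end, $F$, $G$ and $S$ are injective on their complete arguments,
by (A4), (A3) and (A1) respectively. This gives (R1).

For (R2), let $M$ be a message query, $x=F(M)$ and $z=G(x)$, and consider the
moment at which $S(z)$ is requested. By (A2), $z$ is complete, so it has been
announced, and by (A1) Step~1 finds it. By (G2), $x$ is complete and is
selected. Every call of the forest on $M$ is in the final table. By (A4), the
calls at the roots cannot be made after the selection of $x$, and the call at a
child cannot be made after the call at its parent. All these calls are thus
already in the table. Preimages in the table are unique by (A4), so $M$ is
extracted.
\end{proof}

\begin{theorem}\label{thm:one}
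Suppose that $B,H,s,\Delta$ satisfy \eqref{eq:pv} and
$\Delta\beta\ge\lceil P/B\rceil n$. There is an explicit sound mode that hashes
$l$ blocks with $P$ processors in at most
\[
 \lceil l/P\rceil+\lceil\log_{d+1}B\rceil+\lceil(s+1)\beta/N_b\rceil+1
\]
units of time. For $n=256$ and $2^{22}\le P\le\min(l,2^{128})$, the parameters
can be chosen so that this is at most
\[
 \lceil l/P\rceil+\lceil16/\log_2(d+1)\rceil+\lceil4/d\rceil+1
 \ \le\ \lceil l/P\rceil+21 .
\]
\end{theorem}

\begin{proof}
Let $G$ pad its argument with zeros. It makes no call and is trivially
recoverable. We have $p\le\Delta\le U/4$, so Lemma~\ref{lem:sound} applies. The
running time is the sum of those of $F$, $S$ and $f_3$.

For $n=256$ and $22\le\beta\le128$, take $B=2^{16}$, $H=32$,
$s=\lceil(131-\beta)/5\rceil\le22$ and $\Delta=12p$. Then
$\Delta\beta\ge256p$ and $H^s>2^{130}/U$. Since $p\le U/2^{15}$, we have
$4s(H-1)\Delta\le32736\,p\le U$. Finally,
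$(s+1)\beta\le(140-\beta)\beta/5\le980<4n$.
\end{proof}

\head{Comparison with trees.} Take $n=256$, $d=1$ and $P=\lceil l/2\rceil$.
From $l=2^{23}$ on, the mode needs at most $23$ units of time. A tree needs at
least $24$ for $l=2^{23}$, at least $41$ for $l=2^{40}$ and at least $65$ for
$l=2^{64}$.

\head{Can one layer give a constant that does not depend on $n$?} Not under the
conditions of Theorem~\ref{thm:one}. They imply
$s(H-1)\ge s\log_2H>n/2-\beta$, and hence $B\ge U/p>4(n/2-\beta)n/\beta$. When
$P$ is polynomial in $n$ and $d$ is fixed, the forest still takes
$\Omega(\log P)$ steps. We need a map $G$ that can read $\Omega(P)$ words with
only $P$ calls.

\subsection{Case of two coded layers}

Fix $\varepsilon>0$ and an integer $v>3+11/\varepsilon$, and assume
$P\ge n^{3+\varepsilon}$. In this subsection and the next, $n$ is large enough
in terms of $\varepsilon$ and $v$, and the implied constants depend on these
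two numbers only.

We encode $x$ with a Reed--Muller code of constant rate and cut the codeword
into windows of $3n$ bits, which are the inputs of $f_1$. The table is too
short to contain many windows, so most bits of a queried window can be
predicted from the previous ones. Ta-Shma, Zuckerman and Safra~\cite{TZS06} and
Shaltiel and Umans~\cite{SU05} showed, in their work on extractors, that such a
predictor determines a polynomial from its values on a few consecutive curves;
see also~\cite{DMOZ22} for list recovery from very large lists. We put these
values in $G(x)$. The curves must be random with respect to the table, so we
derive them from the answers of $f_1$, in the manner of Fiat and
Shamir~\cite{FS86}.

\head{Parameters.} Let $b$ be the largest integer with $14b\,2^{vb}\le Pn$, and
set
\begin{align*}
 Q&=2^b, & h&=\lfloor Q/(16v+8)\rfloor, & B&=16\,v!\,(32v+16)^v,\\
 r&=3n, & J&=\lceil(Q^v-1)/r\rceil, & m&=40bJ,\\
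 u&=2v+2, & a&=uvb+rQb, & D&=2a+n,\\
 g&=uD, & \Delta&=gn+DrQb, & H&=2^{\lceil\beta/v\rceil},
\end{align*}
and $s=\lceil vn/(2\beta)\rceil$. Note that $b$ tends to infinity with $n$,
that $b=O(\log P)$ and that $vb\le\log_2(Pn)\le n$.

\begin{lemma}\label{lem:param}
We have $b\binom{h+v}{v}\ge pn$, $p\le U/4$, $m\le P$, $r=o(Q^v)$ and $g=o(m)$.
Moreover, \eqref{eq:pv} holds and $(s+1)\beta\le(v+2)n/2$.
\end{lemma}

\begin{proof}
For $b\ge14$, the maximality of $b$ gives $bQ^v>Pn/(15\cdot2^v)$. Hence
$r=o(Q^v)$, $m=\Omega(P)$ and, for $P\ge15B$,
\[
 b\binom{h+v}{v}\ge\frac{b(h+1)^v}{v!}\ge\frac{bQ^v}{v!\,(16v+8)^v}
 \ge\frac{16Pn}{15B}\ge pn .
\]
Also $p\le P/8\le U/4$ and $m\le40bQ^v/(3n)+40b\le20P/21+40b\le P$.

Next, $\Delta=O(n^2Q^2b^2)$, $Q\le(Pn)^{1/v}$, $H\le2P^{1/v}$ and $s=O(n)$, so
\[
 sH\Delta=O\bigl(n^{3+2/v}P^{3/v}\log^2P\bigr)=o(P).
\]
Indeed $n\le P^{1/(3+\varepsilon)}$, and the inequality
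$(3+2/v)/(3+\varepsilon)+3/v<1$ is equivalent to $(v-3)\varepsilon>11$. This
gives the second part of \eqref{eq:pv}, and $g\le\Delta=o(m)$. The first part
follows from $H^s\ge2^{n/2}$. Finally, $(s+1)\beta\le vn/2+2\beta$ and
$\beta\le n/2$.
\end{proof}

Let $\F=\F_Q$ and $\E=\F_{Q^v}$. We identify $\E$ with $\F^v$ through a basis,
and fix a generator $\gamma$ of $\E^*$. We also fix a binary linear code
$\iota:\F\to\{0,1\}^{40b}$ of distance at least $16b$. Hoeffding's inequality
gives $\sum_{i<16b}\binom{40b}{i}\le2^{40b}e^{-0.8b}\le2^{39b}$, so the
generators of $\iota$ can be chosen greedily. Exhaustive search finds $\gamma$
and $\iota$ in time $2^{O(b)}=P^{O(1)}$.

By Lemma~\ref{lem:param}, a string $x\in\{0,1\}^{pn}$, padded with zeros, lists
the coefficients of a polynomial $\Phi_x:\F^v\to\F$ of total degree at most $h$.
A \emph{curve} is a map $\lambda:\F\to\E$ of the form
$\lambda(y)=\sum_{i<u}\lambda_iy^i$ with $\lambda_i\in\E$. The \emph{trace} of
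$x$ along $\lambda$ is the list of the values
\[
 \Phi_x(\gamma^t\lambda(y)),\qquad 0\le t<r,\quad y\in\F .
\]
A curve and a trace together take $a$ bits.

\head{An algorithm for the layer $G$.}
\begin{itemize}
 \item For $1\le i\le40b$ and $0\le k<J$, the \emph{window} $(i,k)$ consists of
 the $i$-th bits of $\iota(\Phi_x(\gamma^t))$ for $t=kr,\dots,(k+1)r-1$. Number
 the windows $w_1(x),\dots,w_m(x)$.
 \item Processor $j$ computes $o_j=f_1(\langle j\rangle\,\|\,w_j(x))$, for
 $1\le j\le m$. Each input has four words.
 \item Let $\kappa(x)=(\kappa_0,\dots,\kappa_{g-1})$, where
 $\kappa_i=\sum_j\langle j\rangle^i\,o_j$ in $\F_{2^n}$.
 \item Truncate each of these $g=uD$ words to $vb$ bits, and read the results
 as the coefficients of $D$ curves.
 \item The output $G(x)$ consists of $\kappa(x)$ and the traces of $x$ along
 these $D$ curves. Its $\Delta$ bits are padded with zeros to $\Delta\beta$
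 bits.
\end{itemize}

\head{Predicting the windows.} Fix a table $\T$ with $|\T|\le2^{n/2}$. We call
$x$ \emph{active} if at most $g$ of its $m$ inputs to $f_1$ are missing from
$\T$. Let $\T_j$ be the set of the $w\in\{0,1\}^r$ such that
$\langle j\rangle\|w$ has been queried to $f_1$. Given a prefix of the $j$-th
window, we predict its next bit by a majority vote among the elements of $\T_j$
having this prefix. A tie or an empty vote gives $0$. This is the halving
algorithm of Barzdin and Freivalds (see~\cite{Lit88}).

For $0\le t<Q^v-1$, each of the $40b$ bits of $\iota(\Phi_x(\gamma^t))$ lies at
position $t\bmod r$ of a window $(i,\lfloor t/r\rfloor)$. Let $\err(\gamma^t)$
be the fraction of them that are wrongly predicted from the true prefixes, and
put $\err(0)=1$. A curve $\lambda$ is \emph{good} for $(x,\T)$ if
\[
 \frac1Q\sum_{y\in\F}\err(\gamma^t\lambda(y))<\frac7{40}
 \qquad\text{for every integer }t .
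\]

\begin{lemma}\label{lem:good}
If $x$ is active, then a uniform curve is good for $(x,\T)$ with probability at
least $3/4$.
\end{lemma}

\begin{proof}
Suppose that $w_j(x)\in\T_j$. Each wrong prediction at least halves the set of
the elements of $\T_j$ that agree with the prefix read so far, and this set is
never empty. So this window contains at most $n/2=r/6$ wrong predictions. There
are at most $g$ other windows. The mean $\mu$ of $\err$ over $\E$ thus
satisfies
\[
 \mu\le\frac1{Q^v}\Bigl(1+\frac{mr/6+gr}{40b}\Bigr)
 =\frac1{Q^v}+\frac{Jr}{Q^v}\Bigl(\frac16+\frac gm\Bigr)=\frac16+o(1),
\]
by Lemma~\ref{lem:param}. As $7/40-1/6=1/120$, we get $\mu\le7/40-1/200$.

Fix $t$. The points $\gamma^t\lambda(y)$, $y\in\F$, are uniform in $\E$ and
$u$-wise independent. Let $X=\sum_y(\err(\gamma^t\lambda(y))-\mu)$. In the
expansion of $X^u$, a term has zero mean unless each of its indices occurs at
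least twice. There are at most $Q^{u/2}(u/2)^u$ remaining terms, each bounded
by $1$. Since $u$ is even, Markov's inequality gives
\[
 \Pr[X\ge Q/200]\le(100u)^uQ^{-u/2}=O(Q^{-v-1}).
\]
There are fewer than $Q^v$ distinct powers $\gamma^t$, so the curve fails to be
good with probability $O(1/Q)$.
\end{proof}

\begin{lemma}\label{lem:dec}
There is a deterministic polynomial-time procedure $\Dec$ which, given $\T$, a
curve $\lambda$ that is good for $(x,\T)$ and the trace of $x$ along $\lambda$,
returns $x$. Consequently, at most $2^a$ strings $x$ are active.
\end{lemma}

\begin{proof}
Put $\varphi_t(y)=\Phi_x(\gamma^t\lambda(y))$. Since $y$ lies in $\F$, the $v$
coordinates of $\gamma^t\lambda(y)$ are polynomials in $y$ of degree at most
$2v+1$. Hence $\varphi_t$ has degree at most $(2v+1)h\le Q/8$. The string
$(\iota(\varphi_t(y)))_{y\in\F}$ therefore belongs to the concatenation of a
Reed--Solomon code of distance at least $7Q/8$ with a code of distance at least
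$16b$. Forney's algorithm~\cite{For66} corrects any number of errors smaller
than half the product of the two distances, so any number smaller than $7bQ$,
in time polynomial in $Q$.

The trace gives $\varphi_0,\dots,\varphi_{r-1}$. Let $t\ge r$, and suppose that
$\varphi_0,\dots,\varphi_{t-1}$ are known. If $\lambda(y)\ne0$, write
$\gamma^t\lambda(y)=\gamma^{t'}$ with $0\le t'<Q^v-1$. The prefixes needed to
predict $\iota(\Phi_x(\gamma^{t'}))$ come from the values
\[
 \Phi_x(\gamma^{t'-i})=\varphi_{t-i}(y),\qquad 1\le i\le(t'\bmod r),
\]
which are known. If $\lambda(y)=0$, we predict zeros. As $\lambda$ is good,
fewer than $\frac7{40}\cdot40bQ=7bQ$ of the predicted bits are wrong, and
Forney's algorithm yields $\varphi_t$.

We continue up to $t=Q^v-2$. A good curve has a nonzero point, because
$\err(0)=1$, so we now know $\Phi_x$ on all of $\E^*$. This set contains the
grid $(\F^*)^v$, and $h<Q-1$. Interpolation then gives $\Phi_x$, and hence $x$.

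By Lemma~\ref{lem:good}, every active string has a good curve. It is thus the
output of $\Dec$ on $\T$ and some string of $a$ bits.
\end{proof}

The active strings may be far too many to be listed. The next proof uses their
number only in union bounds, and the procedure $\Inv$ never enumerates them.

\begin{lemma}\label{lem:rec}
The map $G$ is recoverable.
\end{lemma}

\begin{proof}
Parse a string $z$ as an output of $G$; this gives $D$ pairs made of a curve
and a trace. The \emph{candidates} for $z$ are the outputs of $\Dec$ on one of
these pairs and a nonempty initial segment of the current table. There are at
most $qD$ candidates, and a candidate remains one as the table grows. The
procedure $\Inv(z)$ returns the first candidate $x$ that is complete and
satisfies $G(x)=z$, if there is one.

Consider an algorithm as in the definition of recoverability. Number the
strings $x$ in order of activation, breaking ties lexicographically. By
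Lemma~\ref{lem:dec} applied to the final table, there are at most $2^a$ of
them. The inputs of $x$ are distinct and $g<m$, so exactly $g$ inputs are
missing when $x$ becomes active. The corresponding columns of the matrix
$(\langle j\rangle^i)$ form an invertible Vandermonde matrix. Therefore
\begin{equation}\label{eq:unif}
 \kappa(x)\text{ is uniform, given the history up to the activation of }x .
\end{equation}
We exclude three events.
\begin{itemize}
 \item[(C1)] \emph{A string $x$ becomes active with table $\T$, and for some
 $x'$ that is active in $\T$, possibly $x$ itself, no curve of $\kappa(x)$ is
 good for both $(x,\T)$ and $(x',\T)$.} Fix the numbers of $x$ and $x'$. The
 history determines $x$, $x'$ and $\T$, and by \eqref{eq:unif} the $D$ curves
 are then independent and uniform. By Lemma~\ref{lem:good}, each is good for
 both with probability at least $1/2$. The total is at most
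 $2^{2a-D}=2^{-n}$.
 \item[(C2)] \emph{A string $x$ becomes active after $G(x)$ has been
 announced.} By \eqref{eq:unif}, this has probability at most
 $2^aq\,2^{-gn}\le q/2^n$.
 \item[(C3)] \emph{When some $z$ is announced, one of its candidates $x$ is not
 complete and satisfies $G(x)=z$.} The history determines the candidates. For
 one that is not complete, $\kappa_0=\sum_jo_j$ is uniform. As
 $4D\le4\Delta\le U$, the total is at most $(4q/U)\,qD/2^n\le q^2/2^n$.
\end{itemize}
The sum is at most $3q^2/2^n$. Suppose that none of the events occurs.

Let $x$ and $x'$ be complete at the end, with $G(x)=G(x')$. We may assume that
$x'$ is active in the table $\T$ with which $x$ becomes active. By (C1), one of
their common curves is good for both $(x,\T)$ and $(x',\T)$. Their traces along
it are equal, so $x=x'$ by Lemma~\ref{lem:dec}. This proves (G1).

Now let $x$ be complete at the end, and consider an announcement of $G(x)$. By
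(C2), $x$ is already active. By (C1) with $x'=x$ and Lemma~\ref{lem:dec}, it is
a candidate. By (C3), it is complete. By (G1), $\Inv$ never returns another
string. This proves (G2).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, let $v>3+11/\varepsilon$ be an integer, and put
\[
 c=\bigl\lceil\log_{d+1}\bigl(16\,v!\,(32v+16)^v\bigr)\bigr\rceil
 +\Bigl\lceil\frac4d\Bigr\rceil+\Bigl\lceil\frac{v+2}{2d}\Bigr\rceil+1 .
\]
There is $n_0=n_0(\varepsilon,v)$ such that, for all $n\ge n_0$, $d\ge1$ and
$n^{3+\varepsilon}\le P\le\min(l,2^{n/2})$, an explicit sound mode hashes $l$
blocks with $P$ processors in at most $\lceil l/P\rceil+c$ units of time. In
particular, if $2n^{3+\varepsilon}\le l\le2^{n/2}$, then $2+c$ units of time
suffice with $\lceil l/2\rceil$ processors.
\end{theorem}

\begin{proof}
Take the mode~\eqref{eq:mode} with the parameters and the map $G$ above. It is
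sound by Lemmas~\ref{lem:sound}, \ref{lem:param} and~\ref{lem:rec}. The forest
takes at most $\lceil l/P\rceil+\lceil\log_{d+1}B\rceil$ units of time. The
$m\le P$ calls of $G$ run simultaneously and take $\lceil4/d\rceil$ units. The
$U\le P$ calls of $S$ run simultaneously and take at most
$\lceil(v+2)/(2d)\rceil$ units. The call to $f_3$ takes one.
\end{proof}

\head{Remark.} The constant $c$ is largest for $d=1$. For example, $v=4$ and
$\varepsilon=12$ give $c\le46$ for every $d$ when $P\ge n^{15}$. We have not
tried to optimize it. We do not know whether the lower bound on $P$ can be
dropped for explicit modes.

\subsection{Cost of the coding and optimality}

\head{Is a large computation hidden between the calls?} The coding only sees
the roots of the forest, so its cost depends on $P$ and not on $l$.

\begin{theorem}\label{thm:cost}
Once its constants are precomputed, the mode of Theorem~\ref{thm:main}
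evaluates $G$ and $S$ with $Pn(\log P)^{O(1)}$ bit operations, in addition to
the calls to $f$. The same maps can also be computed by Boolean circuits of
fan-in two, size $P^{O(1)}$ and total depth $O(\log P)$, again excluding the
calls.
\end{theorem}

\begin{proof}
The values of $\Phi_x$ on $\F^v$ are obtained one variable at a time, by at
most $vQ^{v-1}$ multipoint evaluations of size $Q$, and $Q^v\le Pn$. The
$\kappa_i$ are the first $g$ coefficients of the series
$\sum_jo_j/(1-\langle j\rangle Y)$. Adding the fractions along a balanced tree
and dividing takes $m(\log m)^{O(1)}$ operations in $\F_{2^n}$. The traces
require at most $\Delta\le P$ look-ups. The layer $S$ requires
$s\log_2H=O(n)$ squarings modulo $I$, then $s=O(n)$ multipoint evaluations of
size $U$ and a sum of $U$ words. This proves the first claim.

Since squaring is $\F_2$-linear, all these maps except the look-ups are affine
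over $\F_2$, with $P^{O(1)}$ input and output bits. Each output bit is thus
given by a tree of XOR gates of depth $O(\log P)$. Each bit of a trace is chosen
among the bits of the values of $\Phi_x$ by a multiplexer, which is controlled
by the $uvb=O(\log P)$ bits of one curve. A constant number of these stages are
composed.
\end{proof}

Suppose that one call to the underlying function has circuit depth $\delta$,
and take $P=\lceil l/2\rceil$. With every gate counted, our mode has depth
$O(\delta+\log l)$, whereas the circuit given by the tree of~\cite{At16} chains
$\lceil\log_{d+1}(l/2)\rceil+2$ calls of depth $\delta$.

\head{Can coding also remove the term $l/P$?} It cannot, as shown by a greedy
argument of the kind used in~\cite{RS08,Sta08}. The next statement holds for
all values of the parameters.

\begin{theorem}\label{thm:lower}
Consider a deterministic mode on $f_0,\dots,f_3$, with arbitrary computations
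between the calls, which hashes $l$ blocks to one word with $P$ processors in
$T$ units of time. If $T\le(lN_b-n-2)/(P(N_b+4))$, then a computationally
unbounded adversary always finds a collision, using calls whose durations sum
to at most $TP$.
\end{theorem}

\begin{proof}
Serialize each evaluation. The adversary maintains a set $X$ of messages whose
evaluations begin with the calls that it has made, of total duration $TP-k$,
such that $|X|\ge2^{n+2+k(N_b+4)}$. Initially $k=TP$ and $X$ contains all the
messages. If more than $2^n$ messages of $X$ make no further call, then their
digests are known and two of them are equal. Otherwise at least $3|X|/4$
messages make another call. There are fewer than $8\cdot2^{tN_b}$ calls of
duration $t$, and $\sum_{t\ge1}8\cdot2^{-4t}<3/4$. So some call, of some
duration $t\le k$, is the next one for at least $2^{-t(N_b+4)}|X|$ messages.
The adversary makes it, keeps these messages and replaces $k$ by $k-t$. As $k$
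decreases, the first case eventually occurs.
\end{proof}

A mode that resists this attack therefore needs more than $(1-4/N_b)\,l/P-1$
units of time. In the range of Theorem~\ref{thm:main}, our running time matches
this bound up to the factor $1-4/N_b$ and an additive constant.

\begin{thebibliography}{99}

\bibitem{At16} K.~Atighehchi. Optimal tree hash modes: the case of trees having
their leaves at all the levels. arXiv:1607.00307, 2016.

\bibitem{At16b} K.~Atighehchi. Some observations on the optimization of a
parallel SHAKE function using Sakura. arXiv:1608.00492, 2016.

\bibitem{AB17} K.~Atighehchi and A.~Bonnecaze. Asymptotic analysis of plausible
tree hash modes for SHA-3. \emph{IACR Trans. Symmetric Cryptol.},
2017(4):212--239.

\bibitem{AR17} K.~Atighehchi and R.~Rolland. Optimization of tree modes for
parallel hash functions: a case study. \emph{IEEE Trans. Computers}, 2017.
arXiv:1512.05864.

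\bibitem{BM97} M.~Bellare and D.~Micciancio. A new paradigm for collision-free
hashing: incrementality at reduced cost. In \emph{EUROCRYPT}, 1997.

\bibitem{BDPV14} G.~Bertoni, J.~Daemen, M.~Peeters and G.~Van Assche.
Sufficient conditions for sound tree and sequential hashing modes.
\emph{Int. J. Inf. Secur.}, 13(4):335--353, 2014.

\bibitem{Sakura} G.~Bertoni, J.~Daemen, M.~Peeters and G.~Van Assche. Sakura: a
flexible coding for tree hashing. In \emph{ACNS}, 2014.

\bibitem{CKMMP26} M.~Christ, O.~Korten, T.~Malkin, N.~Mazor and S.~Patel.
Merkle trees minimize verifier complexity in the ROM. arXiv:2611.33508, 2026.

\bibitem{DRS09} Y.~Dodis, T.~Ristenpart and T.~Shrimpton. Salvaging
Merkle--Damg{\aa}rd for practical applications. In \emph{EUROCRYPT}, 2009.

\bibitem{DMOZ22} D.~Doron, D.~Moshkovitz, J.~Oh and D.~Zuckerman. Nearly
optimal pseudorandomness from hardness. \emph{J. ACM}, 69(6), 2022.

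\bibitem{FS86} A.~Fiat and A.~Shamir. How to prove yourself: practical
solutions to identification and signature problems. In \emph{CRYPTO}, 1986.

\bibitem{For66} G.~D. Forney. Generalized minimum distance decoding.
\emph{IEEE Trans. Inf. Theory}, 12(2):125--131, 1966.

\bibitem{GG13} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer
Algebra}. Cambridge University Press, third edition, 2013.

\bibitem{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and
randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem{HIOS15} I.~Haitner, Y.~Ishai, E.~Omri and R.~Shaltiel. Parallel
hashing via list recoverability. In \emph{CRYPTO}, 2015.

\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm. \emph{Machine Learning},
2(4):285--318, 1988.

\bibitem{MRH04} U.~Maurer, R.~Renner and C.~Holenstein. Indifferentiability,
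impossibility results on reductions, and applications to the random oracle
methodology. In \emph{TCC}, 2004.

\bibitem{MT07} U.~Maurer and S.~Tessaro. Domain extension of public random
functions: beyond the birthday barrier. In \emph{CRYPTO}, 2007.

\bibitem{PV05} F.~Parvaresh and A.~Vardy. Correcting errors beyond the
Guruswami--Sudan radius in polynomial time. In \emph{FOCS}, 2005.

\bibitem{RS08} P.~Rogaway and J.~Steinberger. Security/efficiency tradeoffs for
permutation-based hashing. In \emph{EUROCRYPT}, 2008.

\bibitem{SU05} R.~Shaltiel and C.~Umans. Simple extractors for all
min-entropies and a new pseudorandom generator. \emph{J. ACM}, 52(2):172--216,
2005.

\bibitem{Sho90} V.~Shoup. New algorithms for finding irreducible polynomials
over finite fields. \emph{Math. Comp.}, 54:435--447, 1990.

\bibitem{Sta08} M.~Stam. Beyond uniformity: better security/efficiency
tradeoffs for compression functions. In \emph{CRYPTO}, 2008.

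\bibitem{TZS06} A.~Ta-Shma, D.~Zuckerman and S.~Safra. Extractors from
Reed--Muller codes. \emph{J. Comput. Syst. Sci.}, 72(5):786--812, 2006.

\end{thebibliography}

\end{document}
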